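# A SHARP ANSCOMBE THEOREM FOR STANDARDIZED MAXIMA WITH A CLASSICAL GUMBEL LIMIT

Claude

*Autonomous unpublished manuscript*

Let $Z_n$ be the largest of many standardized sums of $n$ independent, identically distributed observations, under moment and dimension conditions that permit a Gaussian approximation. Suppose that $u_n(Z_n-u_n)$ has the standard Gumbel limit, where $u_n\to\infty$. We show, with no assumption on the correlations between the sums, that the maximum then converges to the Brown–Resnick process as a function of the sample size. Hence the Gumbel limit holds at every random sample size with relative error $o_P(u_n^{-2})$, and this order cannot be improved. At the critical order we find the exact worst-case coverage of the associated confidence band. For the Bickel–Rosenblatt band with a Lipschitz, compactly supported kernel, the critical order is $1/\log n$. The main step is a converse to the Poisson clumping heuristic: for Gaussian vectors with unit variances, this Gumbel limit by itself forces the high values to form asymptotically uncorrelated clumps with Poisson heights.

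*Key words and phrases.* Anscombe's theorem, Brown–Resnick process, confidence band, density estimation, Poisson clumping, stopping rule.

**1. Introduction.** Suppose that $X_1,X_2,\ldots$ are drawn independently from a density $f$, which is estimated by

$$\hat f_n(x)=(nh_n)^{-1}\sum_{j=1}^nK\big((x-X_j)/h_n\big),\qquad h_n=n^{-\delta}.$$

Whenever we discuss this estimate we assume:

(K) $K$ is a symmetric probability density with compact support, Lipschitz on the real line; $f$ is bounded, and is positive with bounded second derivative on a neighborhood of $[0,1]$; and $\frac15<\delta<\frac12$.

Put $a_n=(2\delta\log n)^{1/2}$, $d_n=a_n+a_n^{-1}\log\{\|K'\|_2/(2\pi\|K\|_2)\}$ and

$$Q_n=a_n\Big\{\sup_{0\le x\le1}\frac{(nh_n)^{1/2}|\hat f_n(x)-f(x)|}{\|K\|_2\,f(x)^{1/2}}-d_n\Big\}.$$

Bickel and Rosenblatt (1973) proved that

$$P(Q_n\le z)\to\exp(-2e^{-z}).\tag{1.1}$$

If $\exp(-2e^{-z_\alpha})=1-\alpha$, the band

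$$\hat f_n(x)\pm\|K\|_2\Big(\frac{\hat f_n(x)}{nh_n}\Big)^{1/2}\Big(d_n+\frac{z_\alpha}{a_n}\Big),\qquad 0\le x\le1,\tag{1.2}$$

therefore has limiting coverage $1-\alpha$.

A sequential procedure reports (1.2) at a random sample size $N$. The theorem of Anscombe (1952) carries a limit law over to any $N$ with $N/n\to1$ in probability, provided the statistic is uniformly continuous in probability. Martinsek (1993) and Xu and Martinsek (1995) pointed out that $Q_n$ lacks this property. Xu and Martinsek proved continuity over ranges of $o(n/\log^2n)$ observations. They then validated their fixed-width rule by approximating its stopping time, in three successive steps, to that accuracy.

Their work leaves three questions. How much may $N$ fluctuate? What is the coverage when it fluctuates more? Is there a substitute for Anscombe's theorem that takes the fixed-sample limit as its input, so that the analysis need not be repeated for each maximal deviation? We answer these in the following setting.

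Let $X_1,X_2,\ldots$ be independent and identically distributed in any measurable space, let $g_1,\ldots,g_p$ be real measurable functions, and put

$$Z_k=\max_{i\le p}\;k^{-1/2}\sum_{j=1}^kg_i(X_j).$$

The distribution, the functions and $p$ may depend on $n$, but not on $k$. Two-sided deviations are obtained by including $-g_i$ with $g_i$. Write $\Lambda(x)=\exp(-e^{-x})$. Our assumptions are:

(A.1) $Eg_i(X_1)=0$ and $Eg_i^2(X_1)=1$ for all $i$;

(A.2) $Eg_i^4(X_1)\le B_n^2$ and $E\exp(|g_i(X_1)|/B_n)\le2$ for all $i$, where $B_n^2\log^7(np)/n\to0$;

(A.3) $P\{u_n(Z_n-u_n)\le x\}\to\Lambda(x)$ for all $x$, where $u_n\to\infty$.

Assumption (A.3) is the classical form of a Gumbel limit, in which the scaling and centering constants are asymptotically equal, as they are in (1.1). It concerns only the sample size $n$.

Let $\{\Gamma_l\}$ be a Poisson process on the line with intensity $e^{-y}dy$. Let $W_l$ be independent two-sided standard Brownian motions, independent of $\{\Gamma_l\}$. The process

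$$R(t)=\max_l\{\Gamma_l+W_l(t)-|t|/2\}$$

of Brown and Resnick (1977) is stationary, has continuous paths and has marginal distribution $\Lambda$; see also Kabluchko, Schlather and de Haan (2009). Our main result is the following.

**THEOREM 1.** *Assume* (A.1)–(A.3), *and let $k(t)=n+\lfloor tn/u_n^2\rfloor$. For every $\lambda>0$, the process $Y_n(t)=u_n(Z_{k(t)}-u_n)$ converges weakly to $R$ in $D[-\lambda,\lambda]$.*

With $\Phi$ and $\phi$ the standard normal distribution function and density, define

$$H(\lambda)=(2+\lambda/2)\,\Phi(\sqrt\lambda/2)+\sqrt\lambda\,\phi(\sqrt\lambda/2).\tag{1.3}$$

**COROLLARY 1.** *Assume* (A.1)–(A.3).

(i) *If $N_n$ are positive integer-valued random variables with $u_n^2(N_n/n-1)\to0$ in probability, then $u_n(Z_{N_n}-u_n)$ has limit law $\Lambda$.*

(ii) *For $\lambda>0$ and real $x$, the minimum of $P\{u_n(Z_N-u_n)\le x\}$ over all random $N$ with $n\le N\le n+\lambda n/u_n^2$ is attained by a stopping time. It converges to $\Lambda(x)^{H(\lambda)}$, which is less than $\Lambda(x)$.*

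Gumbel limits are usually proved by showing that high values occur in nearly independent clumps [Aldous (1989)]. Theorem 1 rests on the fact that this implication can be reversed.

**THEOREM 2.** *For each $n$, let $(\xi_1,\ldots,\xi_p)$ be a centered Gaussian vector of any dimension, with unit variances and arbitrary correlations $\rho_{ij}$. Put $y_i=u_n(\xi_i-u_n)$, where $u_n\to\infty$, and suppose that $\max_iy_i$ has limit law $\Lambda$. Then the following hold for every real $x$.*

(i) *For every $\eta>0$, with probability tending to one, every pair with $y_i,y_j\ge x$ satisfies $|\rho_{ij}|<\eta$ or $\rho_{ij}>1-\eta$. In particular, with probability tending to one, $\rho_{ij}>\frac12$ is an equivalence relation on $\{i:y_i>x\}$. We call its classes clumps.*

(ii) *The number of clumps and the maxima of $y_i$ over the clumps converge jointly in distribution to the number and positions of the points $\Gamma_l$ in $(x,\infty)$.*

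For the density estimate the bandwidth changes with the sample size, which needs a short additional argument.

**THEOREM 3.** *Assume* (K).

(i) *If $(N_n/n-1)\log n\to0$ in probability, then* (1.1) *holds for $Q_{N_n}$, and the band* (1.2) *at sample size $N_n$ has limiting coverage $1-\alpha$.*

(ii) *For $c>0$, the smallest coverage of* (1.2) *over all random sample sizes $n\le N\le n+cn/\log n$ is attained by a stopping time, and it converges to $(1-\alpha)^{H(2\delta c)}$.*

The worst stopping time depends on $f$. It is the rule of an experimenter who stops as soon as the band excludes a hypothesized density that is in fact true. Xu and Martinsek also allow kernels with jumps or with unbounded support, and Theorem 3 does not cover those.

The closest earlier result to Theorem 1 is that of Kabluchko (2009). He obtained Brown–Resnick limits for maxima of Gaussian fields that are stationary in the variable being maximized, under conditions on the covariance, and deduced one for the empirical process by strong approximation. Brown and Resnick (1977), Kabluchko, Schlather and de Haan (2009) and Das, Engelke and Hashorva (2015) treat maxima of independent processes. All of these start from a specified dependence structure, whereas Theorem 1 recovers the structure from the limit law. Anytime-valid bands, such as those of Cai, Hu and Ramdas (2027), address a different problem, since they widen the fixed-sample band.

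Conclusions like Theorem 2(ii) are known for stationary sequences under mixing conditions [Hsing, Hüsler and Leadbetter (1988)]. For arbitrary covariances, Chatterjee (2014) and Ding, Eldan and Zhai (2015) deduce many nearly orthogonal peaks from concentration of the maximum. Their peaks match the maximum to first order, while we need to describe them on the scale $1/u_n$.

Section 2 contains the lemmas and Section 3 the proofs of the theorems. Numerical values and two examples appear in Section 4.

**2. Some lemmas.** Lemmas 1–6 assume the hypotheses of Theorem 2. We project the Gaussian vector onto the polyhedron on which the maximum is at most $x$, and study the Lagrange multipliers. Lemma 1 shows that the positive ones are nearly independent exponential variables, whatever the correlations. Lemma 2 bounds their number. By Lemma 3, two of them are positive with limiting probability at most $e^{-2x}$. Lemmas 4–6 show that two distinct, positively correlated peaks would violate that bound at a higher level. Lemma 7 is the Gaussian approximation used for Theorem 1.

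The decomposition into normal cones is the one behind Steiner's formula. Nazarov (2003) used the cones over facets to bound Gaussian perimeters, and the monotonicity in Lemma 3 goes back to Ylvisaker (1968).

Write $u=u_n$. Limits are as $n\to\infty$, with all other parameters fixed, unless we say otherwise. We may assume that the covariance is nonsingular. Indeed, replace $\xi_i$ by $(1-\varepsilon_n)^{1/2}\xi_i+\varepsilon_n^{1/2}\xi_i'$, with independent standard normal $\xi_i'$. If $\varepsilon_n\to0$ fast enough, the $y_i$ change uniformly by $o_P(1)$ and the $\rho_{ij}$ by $o(1)$. This affects neither the hypothesis of Theorem 2 nor its conclusions for all $x$.

Choose linearly independent unit vectors $v_i\in\mathbb R^p$ with $\langle v_i,v_j\rangle=\rho_{ij}$. Let $z\sim N(0,u^2I)$, and represent the variables as

$$y_i(z)=\langle z,v_i\rangle-u^2,\qquad Y(z)=\max_iy_i(z).$$

The function $Y$ is convex and 1-Lipschitz. Let $\pi_x(z)$ be the nearest point to $z$ in $A_x=\{Y\le x\}$. It is characterized by the Kuhn–Tucker conditions

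$$z=\pi_x+\sum_j\mu_jv_j,\qquad \pi_x\in A_x,\qquad \mu_j\ge0,\qquad y_j(\pi_x)=x\ \text{ if }\mu_j>0,$$

and the multipliers $\mu_j$ are unique. Put

$$S_x=\{j:\mu_j>0\},\qquad\nu_x=|S_x|,\qquad\tau_x=\sum_j\mu_j.$$

Then

$$y_i\le x+\sum_{l\in S_x}\rho_{il}\mu_l\quad\text{for all }i,\text{ with equality for }i\in S_x.\tag{2.1}$$

If $\mu_j>0$ and $t>0$, translating $z$ by $tv_j$ adds $t$ to $\mu_j$ and changes neither $\pi_x$ nor the other multipliers. At any $z$, this translation multiplies the Gaussian density by

$$\exp\{-t-ty_j(z)/u^2-t^2/(2u^2)\}.\tag{2.2}$$

**LEMMA 1.** *Given $S_x$ and $\pi_x$, the multipliers $(\mu_j)_{j\in S_x}$ have a density on the positive orthant proportional to*

$$\exp\Big\{-(1+x/u^2)\sum\mu_j-\Big|\sum\mu_jv_j\Big|^2\Big/(2u^2)\Big\}.\tag{2.3}$$

*For fixed $k$, uniformly on $\{\nu_x\le k\}$, this law is within $o(1)$ in total variation of the law of independent standard exponential variables.*

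PROOF. The set $\{S_x=S\}$ is the sum of the face $\{\pi\in A_x:y_j(\pi)=x,\ j\in S\}$ and the cone $\{\sum_{j\in S}\mu_jv_j:\mu_j>0\}$. The cone is orthogonal to the face, so the map $(\pi,\mu)\mapsto z$ has constant Jacobian. Also

$$|z|^2=|\pi|^2+2(u^2+x)\sum\mu_j+\Big|\sum\mu_jv_j\Big|^2.$$

This gives (2.3). The last assertion follows from $|\sum\mu_jv_j|\le\sum\mu_j$ and dominated convergence. □

**LEMMA 2.** *For each $x$, both $\tau_x$ and $\nu_x$ are $O_P(1)$. With $k_L=3Le^{3L/2}$,*

$$\lim_{L\to\infty}\limsup_nP(\nu_{-L}>k_L)=0.\tag{2.4}$$

PROOF. Fix $a,m,t>0$ and write $\tau=\tau_x$. Define

$$U=\tau^{-1}\sum_j(\mu_j-t)_+1\{y_j\ge x-1\},$$

with $U=0$ when $\tau=0$. Change variables by $tv_j$ in the expectation of the $j$th term. By (2.2),

$$EU\le(1+o(1))\,e^{-t}E\sum_j\frac{\mu_j}{\tau+t}\le(1+o(1))\,e^{-t}.\tag{2.5}$$

Let

$$D=\{Y\le x+a,\ \tau\ge te^t,\ U\le me^{-t}\},\qquad\psi_j=1_D\,1\{y_j\ge x-1\}\,\mu_j/\tau.$$

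By (2.1), $\sum\mu_j(y_j-x)=|\sum\mu_jv_j|^2\ge0$. On $D$ every $y_j-x$ is at most $a$, so the indices with $y_j\ge x-1$ carry at least the fraction $1/(a+1)$ of $\tau$. Thus $\sum\psi_j\ge1_D/(a+1)$, and (2.2) gives

$$E\sum_j\psi_j(z-tv_j)\ge(1-o(1))\,e^{-t}P(D)/(a+1).\tag{2.6}$$

We now bound the sum on the left pointwise. Suppose its $l$th term is positive, and put $z'=z-tv_l$. Then $z'\in D$ and $Y(z)\ge x-1+t$. The $l$th term exceeds the $l$th term of $U(z')$ by at most $t/\tau(z')$. If the $j$th term is also positive, with $j\ne l$, then

$$\tau(z-tv_j)=\tau(z'),\qquad\mu_j(z-tv_j)=\mu_j(z')-t,\qquad y_j(z')\ge y_j(z-tv_j)\ge x-1.$$

That term therefore equals the $j$th term of $U(z')$. Hence

$$\sum_j\psi_j(z-tv_j)\le(m+1)e^{-t}\,1\{Y(z)\ge x-1+t\}.$$

Combine this with (2.6), use (2.5) and Markov's inequality, and note that $1-\Lambda(s)\le e^{-s}$. We obtain

$$\limsup_nP(\tau_x\ge te^t)\le e^{-x-a}+m^{-1}+(a+1)(m+1)e^{1-x-t}.\tag{2.7}$$

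Taking $a$ and $m$ large, and then $t$ large, shows that $\tau_x=O_P(1)$.

For fixed $r$ and large $n$, the substitution $\mu\mapsto2\mu$ in (2.3) gives

$$1\ge P(\tau_x\le2r\mid S_x,\pi_x)\ge2^{\nu_x}e^{-2r}P(\tau_x\le r\mid S_x,\pi_x).$$

So $P(\nu_x\ge k,\ \tau_x\le r)\le2^{-k}e^{2r}$, and $\nu_x=O_P(1)$.

A sum of $k\ge8$ independent standard exponential variables exceeds $k/2$ with probability at least $\frac12$. By Lemma 1 and the tightness just proved, $\limsup P(\nu_x>2r)\le2\limsup P(\tau_x\ge r)$ for $r\ge4$. Now (2.4) follows from (2.7) with $x=-L$, $a=2L$, $m=L$ and $t=3L/2$. □

**LEMMA 3.** *For each $x$, $\limsup_nP(\nu_x\ge2)\le e^{-2x}$.*

PROOF. The event $E_i=\{z+(x-y_i)v_i\in A_x\}$ is independent of $y_i$, and $\{S_x=\{i\}\}=E_i\cap\{y_i>x\}$. If $y_i=Y\le x$, then $E_i$ occurs, because $Y$ is 1-Lipschitz. So for $\varepsilon>0$, by the normal tail formula,

$$P(x-\varepsilon<Y\le x)\le P(x-\varepsilon<y_1\le x)\sum_iP(E_i)=(e^\varepsilon-1+o(1))\,P(\nu_x=1).$$

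Letting $n\to\infty$ and then $\varepsilon\to0$ gives $\liminf P(\nu_x=1)\ge\Lambda'(x)$. Also $P(\nu_x=0)\to\Lambda(x)$. With $w=e^{-x}$, it remains to note that $1-e^{-w}-we^{-w}\le w^2$. □

The next lemma is deterministic.

**LEMMA 4.** *Let $0<\eta<\frac12$ and $C>0$. There is a $t_0$, depending only on $\eta$ and $C$, with the following property. Suppose that*

$$Y(z_*)\le C,\qquad y_i(z_*),\,y_j(z_*)\ge-C,\qquad\eta\le\rho_{ij}\le1-\eta.$$

*For $t\ge t_0$, put $b=(2+\eta)t/4$ and $z_s=z_*+sv_i+(t-s)v_j$, $0\le s\le t$. Then $\{s:\nu_b(z_s)\ge2\}$ has Lebesgue measure at least 1, and for every $s$ any two members of $S_b(z_s)$ have correlation at least $\eta/4$.*

PROOF. Let $w_s=z_s-\pi_b(z_s)$. Averaging $y_i$ and $y_j$ gives

$$Y(z_s)\ge(1+\eta)t/2-C=b+\eta t/4-C.$$

Hence $|w_s|\ge\eta t/8$ for large $t$. The map $z\mapsto z-\pi_b(z)$ is 1-Lipschitz. So $e_s=w_s/|w_s|$ is Lipschitz in $s$, and

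$$|e_s'|\le8|v_i-v_j|/(\eta t)\quad\text{a.e.}$$

Where $\nu_b(z_s)=1$, the vector $e_s$ is one of $v_1,\ldots,v_p$. Therefore $e_s'=0$ almost everywhere on that set.

Take $t$ so large that $b\ge C$. Then $z_*+(b-C)v_i\in A_b$, so $|w_t|\le t-b+C$. Also $\langle w_t,v_i\rangle\ge t-b-C$. Since $t-b\ge3t/8$, we have $|e_t-v_i|\to0$ as $t\to\infty$, at a rate depending only on $C$. The same holds for $|e_0-v_j|$. Because $|v_i-v_j|\ge(2\eta)^{1/2}$, it follows that $|e_t-e_0|\ge|v_i-v_j|/2$ for large $t$. The set on which $\nu_b\ge2$ thus has measure at least $\eta t/16$, which proves the first assertion.

Put $d=\pi_b(z_s)-z_*$. Since $z_*\in A_b$, the projection inequality gives

$$|d|^2\le\langle z_s-z_*,d\rangle=s\langle v_i,d\rangle+(t-s)\langle v_j,d\rangle\le t(b+C).$$

Every $l\in S_b(z_s)$ has $\langle v_l,d\rangle\ge b-C$. For two such indices $l$ and $m$, the Cauchy–Schwarz inequality yields

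$$2+2\rho_{lm}=|v_l+v_m|^2\ge\frac{4(b-C)^2}{t(b+C)}.$$

The right side tends to $2+\eta$ as $t\to\infty$. □

**LEMMA 5.** *For each $x$ and $\eta_0>0$, the probability that two distinct members of $S_x$ have correlation at least $\eta_0$ tends to zero.*

PROOF. Fix $k$ and $0<\eta<\min(\eta_0,\frac12)$. Let $q_1$ be the upper limit of the probability that $\nu_x\le k$ and two distinct members of $S_x$ have correlation in $[\eta,1-\eta]$. Define $q_2$ in the same way for correlation above $1-\eta$. In either case, condition on $(S_x,\pi_x)$, choose such a pair $i,j$, and restrict the other multipliers to $(0,1)$.

For $q_1$, take $(\mu_i,\mu_j)=(r+s,t-s)$, with $0<r<1$ and $0<s<t$. Lemma 4 applies with $C=|x|+k$ and

$$z_*=\pi_x+rv_i+\sum_{l\ne i,j}\mu_lv_l.$$

For $t\ge t_0$ it gives a set of multipliers, of Lebesgue measure at least 1, on which $\nu_b\ge2$ and $\tau_x\le t+k$. By Lemmas 1 and 3,

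$$q_1e^{-t-k}\le e^{-2b}=e^{-t-\eta t/2}.$$

Letting $t\to\infty$ shows that $q_1=0$.

For $q_2$, put $t=1/\eta$ and take $0<\mu_j<t$ and $t<\mu_i+(1-\eta)\mu_j<t+1$. This set of multipliers has measure $1/\eta$. On it $\tau_x\le t+k$ and, by (2.1), $y_i>x+t-k$. Hence $q_2\eta^{-1}e^{-t-k}\le e^{k-x-t}$.

The upper limit of the probability in the lemma is therefore at most $\limsup P(\nu_x>k)+\eta e^{2k-x}$. Let $\eta\to0$ and then $k\to\infty$, using Lemma 2. □

**LEMMA 6.** *For each $x$ and $0<\eta<\frac12$,*

$$P\{y_i,y_j\ge x\text{ and }\eta\le\rho_{ij}\le1-\eta\text{ for some }i,j\}\to0.$$

PROOF. Call the event $E$, and suppose that $P(E)\ge q>0$ along a subsequence. On $E$, choose the first such pair $i,j$. Let $\zeta\sim N(0,I)$ be independent of $z$, and put

$$z'=\beta z+\zeta,\qquad\beta=(1-u^{-2})^{1/2}.$$

Then $z'$ has the law of $z$, and

$$y_i(z')=\beta y_i(z)-(1-\beta)u^2+\langle\zeta,v_i\rangle,\qquad0\le(1-\beta)u^2\le1.$$

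Given $z$, the last term is standard normal, and the same is true for $j$. So there is a $C$ such that, with probability at least $q/2$, the event $E$ occurs and $z_*=z'$ satisfies the hypotheses of Lemma 4.

Take $t$ and $b$ from that lemma, and let $s$ be uniform on $[0,t]$ and independent of $(z,\zeta)$. Put $z''=z'+1_E\{sv_i+(t-s)v_j\}$. Let $D$ be the set of points at which two distinct members of $S_b$ have correlation at least $\eta/4$. Lemma 4 gives $P(z''\in D)\ge q/(2t)$.

Given $(z,s)$, the law of $z''$ is a translate of $N(\beta z,I)$ by a vector of length at most $t$. The likelihood ratio has second moment at most $e^{t^2}$, so

$$P(z''\in D)\le e^{t^2/2}P(z'\in D)^{1/2}.$$

This tends to zero by Lemma 5, a contradiction. □

**LEMMA 7.** *Let $V_1,\ldots,V_m$ be independent centered vectors in $\mathbb R^d$, where $m\ge4$ and $d\ge3$, and let $B\ge1$. Suppose that, for every coordinate $i$,*

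$$\frac1m\sum_jEV_{ji}^2=1,\qquad\frac1m\sum_jE|V_{ji}|^{2+r}\le B^r\ \ (r=1,2),\qquad\max_jEe^{|V_{ji}|/B}\le2.$$

*Then $m^{-1/2}\sum V_j$ and the centered Gaussian vector with the same covariance assign probabilities to any rectangle that differ by at most $C\{B^2\log^7(dm)/m\}^{1/6}$, where $C$ is an absolute constant.*

PROOF. See Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017). □

**3. Proofs of the theorems.**

PROOF OF THEOREM 2. Fix $x_0<x$, and let $S$ and $\mu_l$ refer to the level $x_0$. By Lemma 2 and (2.1), the size of $S$, the multipliers and the values $y_l$, $l\in S$, are all $O_P(1)$. By Lemma 5, correlations between distinct members of $S$ are at most $o_P(1)$. By Lemma 6, uniformly over $l\in S$ and over $i$ with $y_i\ge x$,

$$\rho_{il}\le o_P(1)\quad\text{or}\quad\rho_{il}\ge1-o_P(1).$$

With probability tending to one, for each such $i$ the second case holds for at most one $l$. By (2.1) and $x>x_0$, it holds for at least one. Call this index $l(i)$. Then, uniformly over $i$ with $y_i\ge x$,

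$$|v_i-v_{l(i)}|=o_P(1),\qquad y_i\le x_0+\mu_{l(i)}+o_P(1).\tag{3.1}$$

To prove (i), it remains to exclude negative correlations. Take $x_0=-L$ with $L$ large. By (3.1), outside an event of vanishing probability, a pair with $y_i,y_j\ge x$ and $\rho_{ij}\le-\eta$ gives $l,m\in S$ with

$$\rho_{lm}\le-\eta/2,\qquad\mu_l,\mu_m\ge x+L-1.\tag{3.2}$$

Suppose that $|S|\le k_L$ and that all correlations between distinct members of $S$ are at most $1/k_L$. If a given $l$ has $r$ partners $m$ with $\rho_{lm}\le-\eta/2$, then summing over the partners gives

$$r\eta/2\le\Big|\sum v_m\Big|\le(2r)^{1/2}.$$

So $r\le8/\eta^2$, and $S$ contains at most $8k_L/\eta^2$ such pairs. By Lemma 1, the upper limit of the probability of (3.2) is at most

$$\limsup_nP(\nu_{-L}>k_L)+8\eta^{-2}k_Le^{-2(x+L-1)}.$$

By (2.4) and the definition of $k_L$, both terms tend to zero as $L\to\infty$. Together with Lemma 6 this proves (i).

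Return to an arbitrary $x_0<x$. By (i) and Lemma 5, correlations between distinct members of $S$ are $o_P(1)$ in absolute value. Hence (2.1) gives

$$y_l=x_0+\mu_l+o_P(1),\qquad l\in S.\tag{3.3}$$

By (3.1), (3.3) and Lemma 1, with probability tending to one the clumps above $x$ correspond to the indices $l\in S$ with $x_0+\mu_l>x$. Their maxima are $x_0+\mu_l+o_P(1)$. In particular,

$$E\big(1-e^{-(x-x_0)}\big)^{|S|}=P(Y\le x)+o(1)\to\exp\big\{-e^{-x_0}e^{-(x-x_0)}\big\}.$$

This holds for every $x>x_0$. The generating function of $|S|$ therefore converges to that of the Poisson law with mean $e^{-x_0}$. Given $|S|$, the multipliers are asymptotically independent standard exponential variables. So the points $x_0+\mu_l$ converge to a Poisson process with intensity $e^{-y}dy$ on $(x_0,\infty)$, and (ii) follows. □

PROOF OF THEOREM 1. We begin with finite-dimensional distributions. Fix $t_1<\cdots<t_r$, and write $k_s=k(t_s)$ and $m=k_r$. For large $n$, Lemma 7 applies with $B=2B_n$ to

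$$V_j=\big((m/k_s)^{1/2}g_i(X_j)1\{j\le k_s\}\big)_{i\le p,\ s\le r}.$$

By (A.2), we may therefore suppose in this part of the proof that the vectors $(g_i(X_j))_{i\le p}$ are Gaussian. Then all the $Z_k$ have the same law. Lemma 7 also shows that (A.3) remains true, so each $Y_n(t_s)$ has limit law $\Lambda$. The union bound gives $u^2=O(\log p)$.

Let $y_i(t)$ be defined like $Y_n(t)$, from the function $g_i$ alone. Then

$$y_i(t_s)=\Big(\frac{k_1}{k_s}\Big)^{1/2}y_i(t_1)-u^2\Big\{1-\Big(\frac{k_1}{k_s}\Big)^{1/2}\Big\}+\frac{u}{\sqrt{k_s}}\sum_{k_1<j\le k_s}g_i(X_j).\tag{3.4}$$

The deterministic term tends to $-(t_s-t_1)/2$. The last terms are jointly Gaussian and independent of the first $k_1$ observations. The covariance of those indexed by $(i,s)$ and $(i',s')$ is $\rho_{ii'}\{\min(t_s,t_{s'})-t_1\}+o(1)$, uniformly in $i$ and $i'$.

Apply Theorem 2 at time $t_1$, and select a maximizing index from each clump above $x$. Let $R_n^x(t_s)$ be the maximum of $y_i(t_s)$ over the selected indices, with $\max\emptyset=-\infty$. Their initial values are asymptotically Poisson, and their correlations tend to zero. By (3.4), the vector $(R_n^x(t_s))_{s\le r}$ converges in distribution to

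$$\Big(\max_{\Gamma_l>x}\{\Gamma_l+W_l(t_s-t_1)-(t_s-t_1)/2\}\Big)_{s\le r}.$$

As $x\to-\infty$ this increases to $(R(t_s-t_1))_{s\le r}$, which has the law of $(R(t_s))_{s\le r}$. So if $x_n\to-\infty$ slowly enough, $(R_n^{x_n}(t_s))_{s\le r}$ converges to that law.

Now $R_n^{x_n}(t_s)\le Y_n(t_s)$, and the two sides have the same limit law $\Lambda$. The difference of their arctangents is nonnegative and has mean tending to zero. Hence $Y_n(t_s)-R_n^{x_n}(t_s)\to0$ in probability, and the finite-dimensional distributions converge.

For tightness, return to the original observations. If $i_k$ is the first index attaining $Z_k$, then

$$\sqrt{k+1}\,Z_{k+1}-\sqrt k\,Z_k\ge g_{i_k}(X_{k+1}).$$

Define $\tilde Y_n(t)=(k(t)/n)^{1/2}Y_n(t)$ and

$$C_n(t)=\frac u{\sqrt n}\sum_{k(-\lambda)\le k<k(t)}g_{i_k}(X_{k+1})-u^2\{(k(t)/n)^{1/2}-1\}.$$

The inequality says that $\tilde Y_n-C_n$ is nondecreasing. The variables $g_{i_k}(X_{k+1})$ are martingale differences with conditional variance 1. After multiplication by $u/\sqrt n$, their fourth moments sum to $O(u^2B_n^2/n)=o(1)$. By the functional central limit theorem for martingales [Hall and Heyde (1980), Chapter 4], $C_n$ converges weakly to a Brownian motion with drift.

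Take a partition $(s_j)$ of $[-\lambda,\lambda]$, and let $\omega_n$ be the largest oscillation of $C_n$ on its intervals. For $s_j\le t\le s_{j+1}$,

$$\tilde Y_n(s_j)-\omega_n\le\tilde Y_n(t)\le\tilde Y_n(s_{j+1})+\omega_n.$$

Both $\omega_n$ and $\max_j|\tilde Y_n(s_{j+1})-\tilde Y_n(s_j)|$ tend to zero in probability when $n\to\infty$ and then the mesh tends to zero. For the second quantity this follows from finite-dimensional convergence and the continuity of $R$. Thus $\tilde Y_n$ is asymptotically equicontinuous and converges weakly to $R$. Since $k(t)/n\to1$ uniformly, so does $Y_n$. □

PROOF OF COROLLARY 1. Part (i) follows from the asymptotic equicontinuity of $Y_n$ at zero.

For (ii), every $N$ in the range gives probability at least $P\{\sup_{0\le t\le\lambda}Y_n(t)\le x\}$. Equality holds if one stops at the first $k\ge n$ with $u(Z_k-u)>x$, or at the end of the range if there is none. Let $J=\max_{0\le t\le\lambda}\{W_1(t)-t/2\}$. By Theorem 1 and the definition of $R$, the probability converges to $\exp(-e^{-x}Ee^J)$, and clearly $Ee^J>1$. For $s>0$,

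$$P(J>s)=\Phi\Big(\frac{-s-\lambda/2}{\sqrt\lambda}\Big)+e^{-s}\Phi\Big(\frac{-s+\lambda/2}{\sqrt\lambda}\Big).$$

Integration gives $Ee^J=1+\int_0^\infty e^sP(J>s)\,ds=H(\lambda)$. □

PROOF OF THEOREM 3. Put $h=h_n$ and $u=d_n+(\log2)/a_n$, so that $u^2\sim2\log(1/h)=2\delta\log n$. Fix $\lambda$. All statements below are uniform over $k(-\lambda)\le k\le k(\lambda)$.

Let $g_{x,k}$ be the function $K((x-\cdot)/h_k)$, centered and scaled to unit variance. Write $G_kg=k^{-1/2}\sum_{j\le k}g(X_j)$. Let $x$ range over the multiples of $n^{-3}$ in $[0,1]$, and put

$$Z_k=\max_x|G_kg_{x,n}|,\qquad Z_k'=\max_x|G_kg_{x,k}|.$$

The variance of $K((x-X_1)/h_k)$ is $h_kf(x)\|K\|_2^2(1+O(h))$, the bias of $\hat f_k$ is $O(h^2)$, and $K$ is Lipschitz. So the supremum in the definition of $Q_k$ equals

$$(1+O(h))Z_k'+O(n^{-\gamma})\tag{3.5}$$

for some $\gamma>0$. The $O(n^3)$ functions $\pm g_{x,n}$ satisfy (A.1) and (A.2), with $B_n=O(h^{-1/2})$. They satisfy (A.3) by (1.1) and (3.5). Thus Theorem 1 applies to $Z_k$. We claim that

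$$\max_k|Z_k'-Z_k|=o_P(1/u).\tag{3.6}$$

Since $K$ is Lipschitz with compact support, the standard deviation of $(g_{x,k}-g_{x',k'})(X_1)$ is at most $C(|x-x'|/h+|k-k'|/n)$. The supremum norm of this difference is at most $h^{-1/2}$ times a bound of the same form. So

$$\Delta_{x,k}=u^2(g_{x,k}-g_{x,n})$$

has bounded variance and supremum norm $O(h^{-1/2})$. Its covariance with either $g_{x,k}$ or $g_{x,n}$ is $O(u^{-2})$, because those two functions have equal variances. For fixed $0<\kappa\le1$, consider the four functions

$$\varphi_{x,k}=g\pm\kappa\Delta_{x,k},\qquad g\in\{g_{x,k},g_{x,n}\}.$$

Each has standard deviation at most $1+C_1\kappa^2+o(1)$, where $C_1$ does not depend on $\kappa$.

Choose a coarse grid of pairs $(x,k)$, with spacings of order $h/u^3$ and $n/u^3$. It has $O(u^4/h)$ points. The summands in $G_k\varphi_{x,k}$ are $O((nh)^{-1/2})$, so Bernstein's inequality bounds the maximum of $|G_k\varphi_{x,k}|$ on this grid by $(1+C_1\kappa^2+o_P(1))u$. The difference between $G_k\varphi_{x,k}$ and its value at the nearest coarse point is a sum of independent centered terms of size $O((nh)^{-1/2})$, with total variance $O(u^{-2})$. There are $O(n^4)$ such differences, and Bernstein's inequality shows that their maximum is $O_P(1)$. Hence

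$$\max_{x,k}|G_k\varphi_{x,k}|\le(1+C_1\kappa^2+o_P(1))\,u.\tag{3.7}$$

By Theorem 1, $\min_kZ_k\ge u-1$ with probability tending to one. Suppose this holds and $|Z_k'-Z_k|>\varepsilon/u$ for some $k$. At a point $x$ attaining the larger of the two maxima, the corresponding $g$ has $|G_kg|\ge u-1$, and $|G_k\Delta_{x,k}|>\varepsilon u$. For one choice of sign,

$$|G_k\varphi_{x,k}|\ge(1+\kappa\varepsilon)u-1.$$

If $\kappa<\varepsilon/C_1$, the probability of this tends to zero by (3.7). This proves (3.6).

We also have $a_k/u\to1$ and $d_k-d_n=O(u^{-3})$. By (3.5), (3.6) and Theorem 1, the process $Q_{k(t)}$ converges weakly to $R(t)+\log2$. In particular, $\max_k\sup_{[0,1]}|\hat f_k/f-1|=O_P(u(nh)^{-1/2})$. Replacing $f$ by $\hat f_k$ in the denominator of $Q_k$ therefore changes it by $o_P(1)$, and the band (1.2) covers exactly when the modified statistic is at most $z_\alpha$. Both assertions now follow as in the proof of Corollary 1, since $cn/\log n\sim2\delta c\,n/u^2$. □

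**4. Numerical results and examples.** Table 1 gives the limiting worst-case coverage $(1-\alpha)^{H(\lambda)}$. The entries are computed from (1.3). They are not simulation results, and we have proved no rate of convergence to them.

TABLE 1. *Limiting worst-case coverage when the sample size may lie anywhere between $n$ and $n(1+\lambda/u_n^2)$*

| $\lambda$ | $H(\lambda)$ | Nominal 0.95 | Nominal 0.90 |
|---|---|---|---|
| 0.01 | 1.082 | 0.946 | 0.892 |
| 0.25 | 1.466 | 0.928 | 0.857 |
| 1 | 2.081 | 0.899 | 0.803 |
| 4 | 3.849 | 0.821 | 0.667 |
| 16 | 9.988 | 0.599 | 0.349 |

The loss sets in quickly, because $H(\lambda)=1+(2\lambda/\pi)^{1/2}+O(\lambda)$ as $\lambda\to0$. For $u_n=4$, the value $\lambda=1$ corresponds to about 6% more observations, and the limiting formula then doubles the error probability.

Theorem 1 applies directly to published Gumbel limits of the form (A.3). For example, let each $X_j$ have $q$ independent entries with a fixed bounded law of mean 0 and variance 1, where $n/q$ has a positive finite limit. Let the $g_i$ be the products of two distinct entries, taken with both signs. Jiang (2004), in his study of the largest sample correlation, showed that $Z_n^2-4\log n+\log\log n$ has a limit law of the form $\exp(-Ce^{-y/2})$. This is (A.3) with $u_n^2=4\log n-\log\log n+2\log C$. So the worst-case coverage over $cn/\log n$ further observations tends to $(1-\alpha)^{H(4c)}$.

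Finally, the equality of the scaling and centering constants in (A.3) cannot be dropped. Let an observation consist of independent standard normal variables $U_1,\ldots,U_{p_1},U'_1,\ldots,U'_{p_2}$, where $p_1\to\infty$, $\log p_2/\log p_1\to\infty$ and $\log^7p_2=o(n)$. Take the functions $\sigma U_a+(1-\sigma^2)^{1/2}U_b'$, with $0<\sigma<1$. Then $Z_k$ is a weighted sum of two maxima, and the fluctuations of the second are negligible. So $Z_n$ has a Gumbel limit, with scaling constant $s_n\sim(2\log p_1)^{1/2}/\sigma$. By Theorem 1 applied to the first maximum, the finite-dimensional limits on the time scale $n/s_n^2$ are those of $R(\sigma^2t)$. Under a general normalization, the sequential behavior thus depends on the correlations.
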